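\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\km}{k_{\max}}

\title{Exact Nash equilibria, uniqueness thresholds and sharp mean field rates for relative consumption-investment with jump risk and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the consumption--investment game of Jiang, Li, Wei and Zheng \cite{JLWZ}, with power utilities of exponents $\gamma_i\in(0,1)$, competition weights $\theta_i\in[0,1]$, portfolios in a compact interval and possibly unbounded consumption rates. In place of their approximate equilibrium, we obtain an exact open-loop Nash equilibrium for every $N\ge2$ and arbitrary types. Among equilibria with finite payoffs, it is the only one whose geometric mean terminal wealth has a finite negative moment of some order above $\max_i\theta_i\gamma_i$. No moment condition is needed when an explicit heterogeneity index is below one. Neither threshold can be improved in general, because certain populations with two types have a continuum of random equilibria. We also solve the mean field game for any type distribution on a compact set, and prove uniqueness among adapted equilibria of finite value when there is one type. The mean field strategies have Nash error $O((N^{-1}+\Delta_N)^2)$, where $\Delta_N$ is the error in three population averages, and this order is attained.
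\end{abstract}

\section{Introduction and main results}

Fix a horizon $T>0$ and $N\ge2$ agents. Let $W^0,\dots,W^N$ be Brownian motions and $N^1,\dots,N^N$ Poisson processes with intensities $\lambda_i\ge0$, all independent. Write $M^i_t=N^i_t-\lambda_it$. The augmented filtration generated by these processes is $\mathbb G$, and the one generated by the common noise $W^0$ is $\mathbb F^0$. Agent $i$ holds a fraction $\pi^i$ of her wealth in her own stock and consumes at rate $c^i$ per unit of wealth, so that
\begin{equation}\label{wealth}
\frac{dX^i_t}{X^i_{t-}}=(\pi^i_tb_i-c^i_t)\,dt+\pi^i_t(\sigma_i\,dW^i_t+\sigma^0_i\,dW^0_t-dM^i_t),\qquad X^i_0=x^i_0 .
\end{equation}
Let $I=[D_0,1-\epsilon_0]$, where $\epsilon_0\in(0,1)$ and $D_0<1-\epsilon_0$. As in \cite{JLWZ}, a pair $(\pi^i,c^i)$ is admissible if $\pi^i$ is predictable with values in $I$, and $c^i$ is positive and progressively measurable with $\int_0^Tc^i_tdt<\infty$ a.s. The payoff is
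\begin{equation}\label{payoff}
J_i=\frac1{\gamma_i}\E\Big[\int_0^T\big(c^i_tX^i_t\,(\overline{c_tX_t})^{-\theta_i}\big)^{\gamma_i}dt+\varepsilon_i\big(X^i_T\,\overline{X_T}^{\,-\theta_i}\big)^{\gamma_i}\Big],
\end{equation}
where a bar denotes the geometric mean over all $N$ agents. The types
\[
\xi^i=(x^i_0,\lambda_i,b_i,\sigma_i,\sigma^0_i,\varepsilon_i,\gamma_i,\theta_i)
\]
belong to an arbitrary compact set $\mathcal O\subset(0,\infty)\times[0,\infty)\times(0,\infty)^4\times(0,1)\times[0,1]$.

\begin{definition}[Nash equilibrium]
Consider an admissible profile with finite payoffs. Its Nash error $u_{N,i}$ is the supremum of the increase in $J_i$ over all admissible deviations of agent $i$, the other control processes being fixed. The profile is a Nash equilibrium if $u_{N,i}=0$ for all $i$. Controls that agree $dt\otimes d\mathbb P$-a.e.\ are identified.
\end{definition}

In the mean field game, the types have a law $\nu$ on $\mathcal O$, and we write $\langle v\rangle=\int v\,d\nu$. A representative agent of type $\zeta=(x_0,\lambda,b,\sigma,\sigma^0,\varepsilon,\gamma,\theta)$ follows \eqref{wealth} with her own independent Brownian motion $W$ and compensated Poisson process $M$. Her controls are admissible for the augmented filtration of $(W^0,W,M)$. Given positive $\mathbb F^0$-progressive processes $m$ and $\Gamma$, her payoff is \eqref{payoff} with $\Gamma_tm_t$ and $m_T$ in place of the two geometric means.

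\begin{definition}[Mean field equilibrium]
A measurable family $(\pi^\zeta,c^\zeta)_{\zeta\in\mathcal O}$ of admissible controls is a mean field equilibrium (MFE) if there is a pair $(m,\Gamma)$ against which each control is optimal with finite value, and
\[
\ln m_t=\int\E[\ln X^\zeta_t\mid\mathcal F^0_t]\,\nu(d\zeta),\qquad
\ln\Gamma_t=\int\E[\ln c^\zeta_t\mid\mathcal F^0_t]\,\nu(d\zeta),\qquad t\in[0,T].
\]
\end{definition}

Portfolio games with relative performance were studied through backward equations by Espinosa and Touzi \cite{ET} and Frei and dos Reis \cite{FR}. For individual stocks without jumps, Lacker and Zariphopoulou \cite{LZ} found explicit equilibria. Lacker and Soret \cite{LS} added consumption and proved uniqueness among strategies with constant portfolios and deterministic continuous consumption. In the mean field game, Fu \cite{Fu} extended uniqueness to essentially bounded strategies. Fu and Horst \cite{FH} allow Epstein--Zin utility and BMO portfolios, while keeping $\ln c$ bounded. For Epstein--Zin utility in a diffusion market, Dianetti, Riedel and Stanca \cite{DRS} bound the Nash error of the mean field strategy by $O(1/N)$.

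Investment games with jumps are treated by Bo, Wang and Yu \cite{BWY}, Bank and Sedrakjan \cite{BS}, and Lu, Hu, Yang and Zhu \cite{LHYZ}. The last paper derives the equations for constant $N$-player equilibria without consumption, and proves uniqueness among constant strategies under restrictions on the parameters. The work closest to ours is \cite{JLWZ}. It constructs a deterministic MFE for \eqref{wealth}--\eqref{payoff} when $\nu$ is a point mass. It then shows, without a rate, that the Nash error of the induced profile tends to zero when the empirical law of the types converges to that point mass.

We solve the finite game exactly and study its uniqueness over the whole admissible set. The main difficulty is that admissible consumption rates have neither bounds nor moments. Consumption by one agent lowers the future benchmark of the others. They respond by saving more, which in turn encourages the first agent to consume. We show that this feedback can sustain additional equilibria, even without jumps, and we give conditions that exclude it.

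To state the results, associate with a type $\zeta$ the quantities
\[
\delta=1-\gamma,\qquad k=\theta\gamma,\qquad \Sigma=\sigma^2+(\sigma^0)^2,\qquad \eta(x)=(b+\lambda)x-\tfrac12\Sigma x^2,
\]
which carry a subscript $i$ when $\zeta=\xi^i$. Put $\km=\max_ik_i$. For $e\in[0,\frac12]$ and $z\in\mathbb R$, let
\[
\Xi_e(x,z;\zeta)=b+\lambda-\delta\Sigma x-ek\sigma^2x-\lambda(1-x)^{-\delta-ek}-k\sigma^0z .
\]
This function is strictly decreasing in $x\in I$. Let $\Phi_e(z;\zeta)$ be the unique $x\in I$ such that
\[
\Xi_e(x,z;\zeta)(x'-x)\le0\quad\text{for all }x'\in I.
\]
It is the root of $\Xi_e(\cdot,z;\zeta)$ if $I$ contains one, and an endpoint of $I$ otherwise. Define matrices $A$ and $a$ by $A_{ij}=\delta_i\one_{i=j}+k_i/N$ and $a_{ij}=\one_{i=j}-A_{ij}$. For $x\in I^N$ and $\alpha,\beta\in\mathbb R$, set
\begin{align*}
g_i(x)&=\sum_j\Big[a_{ij}\eta_j(x_j)+\tfrac12(a_{ij}\sigma_jx_j)^2+\lambda_j\big((1-x_j)^{a_{ij}}-1\big)\Big]+\tfrac12\Big(\sum_ja_{ij}\sigma^0_jx_j\Big)^2,\\
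\mathbf c_t(\alpha,\beta)&=\Big(e^{\beta+\alpha(T-t)}+\int_0^{T-t}e^{\alpha s}ds\Big)^{-1}.
\end{align*}

\begin{thm}\label{main}
Let $N\ge2$ and $\xi^1,\dots,\xi^N\in\mathcal O$. The equation $z=\frac1N\sum_j\sigma^0_j\Phi_{1/N}(z;\xi^j)$ has a unique solution $z^*$, and $A$ is invertible. Define
\[
\pi^{*,i}=\Phi_{1/N}(z^*;\xi^i),\qquad c^{*,i}=\mathbf c(\alpha^*_i,\beta^*_i),\qquad
\alpha^*=A^{-1}g(\pi^*),\qquad\beta^*=A^{-1}(\ln\varepsilon_j)_{j}.
\]
\begin{enumerate}
\item[(a)] The profile $(\pi^*,c^*)$ is a Nash equilibrium.
\item[(b)] It is the only Nash equilibrium such that $\E[\overline{X_T}^{\,-r}]<\infty$ for some $r>\km$.
\item[(c)] It is the only Nash equilibrium if
\[
\Theta_N:=\frac1N\sum_{j=1}^N\frac{\km-\theta_j\gamma_j}{1-\gamma_j}<1 .
\]
\end{enumerate}
\end{thm}

The condition in (c) involves neither the horizon nor the market. It holds if the products $\theta_i\gamma_i$ are all equal. It also holds for all competition weights if every $\gamma_i\le\frac12$. The next result shows that some condition is necessary.

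\begin{thm}\label{multi}
Suppose that fractions $f_1>0$ and $f_2=1-f_1>0$ of the $N$ agents have types $\xi^1$ and $\xi^2$, with $k_1>k_2$. Thus $\Theta_N=f_2(k_1-k_2)/\delta_2$. Put
\[
\varkappa=\frac{f_1k_2}{\delta_1\delta_2+f_2\delta_1k_2+f_1\delta_2k_1}.
\]
\begin{enumerate}
\item[(a)] If $\Theta_N>1$ and $\varkappa>1$, there is a continuum of Nash equilibria with $\E[\overline{X_T}^{\,-\km}]<\infty$.
\item[(b)] If $N=2$ and $\varkappa\le1$, the Nash equilibrium is unique.
\end{enumerate}
\end{thm}

\begin{rmk}
Part (a) applies to $N=2$, $\gamma_1=\gamma_2=0.9$, $\theta_1=1$ and $\theta_2=0.5$, in any market. Hence $r=\km$ does not suffice in Theorem \ref{main}(b). Nor can the constant $1$ in Theorem \ref{main}(c) be increased, for any $N$. Indeed, given $\Theta>1$, take $f_2=1/N$, $\gamma_1=\frac12$, $k_2=\frac14$ and $k_1=k_2+N\Theta\delta_2$. Then $\Theta_N=\Theta$, and $\varkappa\to2(N-1)$ as $\delta_2\to0$. For two agents, the two theorems decide uniqueness except when $\Theta_2=1$ and $\varkappa>1$. We do not claim a complete classification for $N\ge3$.
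\end{rmk}

\begin{thm}\label{mfe}
For any law $\nu$ on $\mathcal O$, the equation $z=\langle\sigma^0\Phi_0(z;\cdot)\rangle$ has a unique solution $z^\nu$. Define the following functions of the type: $\pi^\nu=\Phi_0(z^\nu;\cdot)$, $\bar\eta=\eta(\pi^\nu)+\lambda\ln(1-\pi^\nu)$, and
\[
g^\nu(x)=\gamma\eta(x)-k\langle\bar\eta\rangle+\tfrac12(\gamma\sigma x)^2+\tfrac12(\gamma\sigma^0x-kz^\nu)^2+\lambda\big((1-x)^\gamma-1\big).
\]
Let $c^\nu=\mathbf c(\alpha^\nu,\beta^\nu)$, where $\alpha^\nu$ and $\beta^\nu$ are the unique solutions of
\begin{equation}\label{abnu}
\delta\alpha^\nu+k\langle\alpha^\nu\rangle=g^\nu(\pi^\nu),\qquad\delta\beta^\nu+k\langle\beta^\nu\rangle=\ln\varepsilon .
\end{equation}
Then $(\pi^\nu,c^\nu)$ is an MFE. If $\nu$ is the point mass at $\xi$, then type $\xi$ uses the control $(\pi^\nu(\xi),c^\nu(\xi))$ in every MFE, deterministic or not.
\end{thm}

For a point mass and a nonbinding portfolio constraint, this is the MFE of \cite[Theorem 1.6]{JLWZ}, whose constant $\rho$ equals $-g^\nu(\pi^\nu)$. To compare the two games, introduce the Lipschitz map $F=(\sigma^0\pi^\nu,\ \bar\eta+\alpha^\nu,\ \beta^\nu):\mathcal O\to\mathbb R^3$ and put
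\[
\Delta_N=\Big|\frac1N\sum_jF(\xi^j)-\langle F\rangle\Big|.
\]

\begin{thm}\label{rate}
Let $u_{N,i}$ be the Nash errors of the profile $(\pi^\nu(\xi^j),c^\nu(\xi^j))_{j\le N}$. There is a constant $K=K(\mathcal O,I,T)$ such that, for all $N\ge2$ and $i\le N$,
\begin{align}
|\pi^{*,i}-\pi^\nu(\xi^i)|+\sup_t|c^{*,i}_t-c^\nu_t(\xi^i)|&\le K(N^{-1}+\Delta_N),\label{rate1}\\
u_{N,i}&\le K(N^{-1}+\Delta_N)^2.\label{rate2}
\end{align}
Suppose also that $\theta_i>0$ and that $\pi^\nu(\xi^i)$ is a nonzero interior point of $I$. Then there is $\kappa=\kappa(\xi^i,\nu,\mathcal O,I,T)>0$ such that $u_{N,i}\ge\kappa(N^{-1}+\Delta_N)^2$ whenever $N\Delta_N\le\kappa$ or $N\Delta_N\ge1/\kappa$.
\end{thm}

Under the assumption of \cite{JLWZ} we have $\Delta_N\le\frac KN\sum_j|\xi^j-\xi|\to0$, so \eqref{rate2} supplies the rate in their Theorem 1.7. If all agents have type $\xi$, with $\theta>0$ and a nonzero interior portfolio, the error has exact order $N^{-2}$. If the types are sampled independently from $\nu$, the expectation of $\max_iu_{N,i}$ is $O(1/N)$.

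Several ingredients come from earlier work. The form of $\mathbf c$ is that of \cite{LS}. When the constraint does not bind, the equations for $\pi^*$ are a special case of those in \cite[Theorem 2.6]{LHYZ}. We use the martingale optimality principle \cite{HIM} and a version of the opportunity process \cite{Nutz}, and our first-order conditions are analogues of those in \cite{Fu,FH}. The additional equilibria are sunspot equilibria in the sense of Cass and Shell \cite{CS}. The main new steps are the a priori bounds in Section \ref{sec:unique} and the construction in Section \ref{sec:multi}.

Section \ref{sec:exist} verifies the explicit equilibria, and Section \ref{sec:unique} proves the uniqueness statements. Section \ref{sec:multi} constructs the continuum of equilibria. Section \ref{sec:rate} proves Theorem \ref{rate}.

\section{Explicit equilibria for the $N$ agents and the representative agent}\label{sec:exist}

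In this section $K$ denotes a constant depending only on $\mathcal O,I,T$, and $\asymp$ means comparison up to such constants. We write $\E_t$ for conditional expectation given the information at time $t$. Initial wealths multiply each payoff by a factor in $[1/K,K]$, so in all proofs we take them equal to one.

Write $X^i=R^i\exp(-\int_0^\cdot c^ids)$, where
\[
\ln R^i_t=\int_0^t\eta_i(\pi^i)\,ds+\int_0^t\pi^i(\sigma_idW^i+\sigma^0_idW^0)+\int_0^t\ln(1-\pi^i)\,dN^i .
\]
By It\^o's formula, $\cR^i=\prod_j(R^j)^{a_{ij}}$ satisfies
\begin{equation}\label{Rsde}
\frac{d\cR^i}{\cR^i_-}=g_i(\pi)\,dt+\sum_{l=0}^Ns_{il}(\pi)\,dW^l+\sum_{j=1}^Nv_{ij}(\pi)\,dM^j,
\end{equation}
with $s_{i0}(x)=\sum_ja_{ij}\sigma^0_jx_j$, $s_{ij}(x)=a_{ij}\sigma_jx_j$ and $v_{ij}(x)=(1-x_j)^{a_{ij}}-1$. These coefficients are bounded, so $\cR^i\exp(-\int_0^\cdot g_i(\pi)ds)$ is a martingale. Put $p_i=a_{ii}\in[\gamma_i/2,\gamma_i]$ and
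\[
\Xi^i(x)=\Xi_{1/N}\Big(x_i,\frac1N\sum_j\sigma^0_jx_j;\xi^i\Big).
\]
Differentiation gives
\begin{equation}\label{concave}
\partial_{x_i}g_i=p_i\Xi^i,\qquad-K\le\partial^2_{x_i}g_i\le-1/K\quad\text{on }I^N.
\end{equation}

Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. The \emph{plan} of a consumption rate $c$ is the process
\[
q_t=c_te^{-\int_0^tc\,ds}\quad(t<T),\qquad q_T=e^{-\int_0^Tc\,ds}.
\]
It satisfies $\int q\,d\mu=1$. In this notation,
\begin{equation}\label{flow}
\gamma_iJ_i=\E\int u^i\,d\mu,\qquad u^i_t=\varepsilon_i^{\one_{t=T}}\,\cR^i_t\prod_j(q^j_t)^{a_{ij}}.
\end{equation}
The function $c=\mathbf c(\alpha,\beta)$ solves $\dot c=c(\alpha+c)$ with $c_T=e^{-\beta}$. Its plan is therefore
\begin{equation}\label{expplan}
q_t=c_0\exp(\alpha t+\beta\one_{t=T}).
\end{equation}
Finally, dividing by $\delta$ and averaging shows that
\begin{equation}\label{inverse}
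\delta v+k\langle v\rangle=w\quad\Longleftrightarrow\quad v=\frac w\delta-\frac k\delta\,\frac{\langle w/\delta\rangle}{1+\langle k/\delta\rangle}.
\end{equation}
This solves \eqref{abnu}. The same formula with averages over $j\le N$ inverts $A$, and shows that $|A^{-1}w|_\infty\le K|w|_\infty$.

\begin{lem}\label{static}
The equations for $z^*$ and $z^\nu$ have unique solutions, and $\pi^\nu$ is Lipschitz on $\mathcal O$. Suppose that $x\in I^N$ and $r\in\mathbb R^N$ satisfy $(\Xi^i(x)+r_i)(x'-x_i)\le0$ for all $i$ and all $x'\in I$. Then $|x-\pi^*|_\infty\le K|r|_\infty$.
\end{lem}

\begin{proof}
We have $\partial_x\Xi_e\le-\delta\Sigma$. Suppose that $\tilde x\in I$ satisfies $(\Xi_e(\tilde x,z;\zeta)+\tilde r)(x'-\tilde x)\le0$ on $I$. Test this inequality with $\Phi_e(z;\zeta)$, test the inequality defining $\Phi_e(z;\zeta)$ with $\tilde x$, and add. This gives
\begin{equation}\label{vi}
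|\tilde x-\Phi_e(z;\zeta)|\le|\tilde r|/(\delta\Sigma).
\end{equation}
In particular, $\Phi_e$ is Lipschitz in $z$, and Lipschitz in $\zeta$ for bounded $z$. It is nonincreasing in $z$ because $k\sigma^0\ge0$. Hence
\[
\Psi(z)=z-\frac1N\sum_j\sigma^0_j\Phi_{1/N}(z;\xi^j)
\]
is continuous with difference quotients at least one, and has exactly one zero. The same argument gives $z^\nu$.

For the last claim, let $z=\frac1N\sum_j\sigma^0_jx_j$. By \eqref{vi}, $|x_i-\Phi_{1/N}(z;\xi^i)|\le K|r|_\infty$. Therefore $|z-z^*|\le|\Psi(z)|\le K|r|_\infty$, and the claim follows.
\end{proof}

\begin{lem}\label{verify}
Let $p\in(0,1)$ and let $\hat q$ be the plan of an admissible rate $\hat c$. Suppose that the objective of every admissible $(\tilde\pi,\tilde c)$ has the form $\E\int\tilde q^{\,p}\hat q^{1-p}\cM^{\tilde\pi}d\mu$. Here each $\cM^{\tilde\pi}$ is a nonnegative c\`adl\`ag supermartingale with the same initial value $v$. If $\cM^{\hat\pi}$ is a martingale, then $(\hat\pi,\hat c)$ is optimal and the optimal value is $v$.
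\end{lem}

\begin{proof}
For an admissible rate $c$ with plan $q$, put $\tau_s=\inf\{t:\int_0^tc>s\}\wedge T$. Then
\[
\int q\cM^{\tilde\pi}d\mu=\int_0^\infty e^{-s}\cM^{\tilde\pi}_{\tau_s}\,ds .
\]
By optional sampling the expectation is at most $v$, with equality for a martingale. Now use $\tilde q^{\,p}\hat q^{1-p}\le p\tilde q+(1-p)\hat q$.
\end{proof}

\begin{lem}\label{gap}
Let each agent $j$ use a constant portfolio $x_j\in I$ and the rate $\mathbf c(\alpha_j,\beta_j)$, with $|\alpha_j|,|\beta_j|\le K_0$. Put
\[
d_i=\max_{x'\in I}g_i(x',x_{-i})-g_i(x),\qquad\mathfrak a_i=g_i(x)-(A\alpha)_i,\qquad\mathfrak b_i=\ln\varepsilon_i-(A\beta)_i .
\]
Then $u_{N,i}\asymp d_i+\mathfrak a_i^2+\mathfrak b_i^2$, with constants that also depend on $K_0$.
\end{lem}

\begin{proof}
Put $\psi_t=\mathfrak a_it+\mathfrak b_i\one_{t=T}$, $\varrho=\prod_j(c^j_0)^{-A_{ij}}\asymp1$ and $n=1/(1-p_i)$. By \eqref{flow} and \eqref{expplan}, a deviation $(\tilde\pi,\tilde c)$ of agent $i$ produces the utility flow
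\[
\tilde u_t=\varrho\,e^{\psi_t}\,\tilde q_t^{\,p_i}(q^i_t)^{1-p_i}\,\tilde\cR^i_te^{-g_i(x)t}.
\]
Without deviation, $\gamma_iJ_i=\varrho\int q^ie^\psi d\mu$. Let
\[
Q=\int q^i_te^{n(\psi_t+d_it)}\mu(dt),\qquad\hat q_t=Q^{-1}q^i_te^{n(\psi_t+d_it)}.
\]
Then $\hat q$ is a plan of the form \eqref{expplan}, and
\[
\tilde u_t=\varrho\,Q^{1/n}\,\tilde q_t^{\,p_i}\hat q_t^{1-p_i}\,\tilde\cR^i_te^{-(g_i(x)+d_i)t}.
\]
By \eqref{Rsde}, $\tilde\cR^i_te^{-(g_i(x)+d_i)t}$ is a supermartingale. It is a martingale when $\tilde\pi$ is the maximizer of $g_i(\cdot,x_{-i})$. Lemma \ref{verify} gives
\[
\gamma_iu_{N,i}=\varrho\Big(\|e^{\psi_t+d_it}\|_{L^n(q^i\mu)}-\|e^{\psi_t}\|_{L^1(q^i\mu)}\Big).
\]

Both norms are $\asymp1$, so it suffices to estimate the difference of their logarithms. The logarithm of the first norm has derivative $\asymp1$ with respect to $d_i$. Indeed, this derivative is the mean of $t$ under a probability measure whose $\mu$-density is $\asymp1$. For $d_i=0$, put $\varphi(s)=\ln\int q^ie^{s\psi}d\mu$. The difference is then
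\[
\frac{\varphi(n)}n-\varphi(1)=\int_1^ns^{-2}\int_0^sv\varphi''(v)\,dv\,ds .
\]
Here $\varphi''(v)$ is the variance of $\psi$ under a probability measure with $\mu$-density $\asymp1$. The functions $1,t,\one_{t=T}$ are linearly independent in $L^2(\mu)$, so $\varphi''(v)\asymp\mathfrak a_i^2+\mathfrak b_i^2$. Since $n$ stays in a compact subset of $(1,\infty)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By construction, $\Xi^i(\pi^*)(x'-\pi^{*,i})\le0$ on $I$. Hence $d_i=0$ by \eqref{concave}. Also $\mathfrak a_i=\mathfrak b_i=0$ by the choice of $\alpha^*$ and $\beta^*$. Apply Lemma \ref{gap}.
\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{mfe}]
The controls $(\pi^\nu,c^\nu)$ generate
\[
\ln m_t=\langle\bar\eta\rangle t+z^\nu W^0_t-\int_0^t\langle c^\nu_s\rangle ds,\qquad\ln\Gamma_t=\langle\ln c^\nu_t\rangle .
\]
Fix a type and let $q$ be the plan of its rate $c^\nu$. By \eqref{expplan} and \eqref{abnu}, the payoff of $(\tilde\pi,\tilde c)$ against this pair is a fixed positive multiple of $\E\int\tilde q^{\,\gamma}q^{1-\gamma}\cM^{\tilde\pi}d\mu$, where
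\[
\cM^{\tilde\pi}_t=\tilde R_t^\gamma\exp\big(-k\langle\bar\eta\rangle t-kz^\nu W^0_t-g^\nu(\pi^\nu)t\big).
\]
The drift rate of this process is $g^\nu(\tilde\pi)-g^\nu(\pi^\nu)$. Since $(g^\nu)'=\gamma\,\Xi_0(\cdot,z^\nu;\zeta)$, the point $\pi^\nu$ maximizes $g^\nu$ on $I$. Lemma \ref{verify} proves optimality.
\end{proof}

\section{Uniqueness of the equilibria}\label{sec:unique}

In this section and the next, $N$ is fixed. Constants may depend on the types and on the exponents that we choose, but not on time variables.

The first lemma concerns one agent in either game. Her stock is driven by $W,W^0,M$, and her index is omitted.

\begin{lem}\label{foc}
Let $p\in(0,1)$ and let $H$ be positive and progressive. Suppose that $(\pi,c)$ maximizes $\E\int H(qR)^pd\mu$ and that the maximum is finite. Put $u=H(qR)^p$ and $V_t=\E_t[\int_t^Tu_sds+u_T]$.
\begin{enumerate}
\item[(i)] We have $u=cV$ a.e., and $\cM=V\exp(\int_0^\cdot c\,ds)$ is a positive local martingale.
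\item[(ii)] Let $\chi,\chi^0,\upsilon$ be the coefficients of $dW,dW^0,dM$ in the martingale representation of $d\cM/\cM_-$. Then, a.e.,
\[
\Big(b+\lambda-\Sigma\pi+\sigma\chi+\sigma^0\chi^0-\lambda\frac{1+\upsilon}{1-\pi}\Big)(x-\pi)\le0\quad\text{for all }x\in I.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The c\`adl\`ag process $V$ is of class (D). It dominates the positive martingale $\E_t[u_T]$, so $V$ and $V_-$ are positive.

Let $h=\operatorname{sign}(u-cV)\one_{c\le n}$. For $|\epsilon|<\frac12$, the rate $c(1+\epsilon h)$ is admissible. It multiplies $u_t$ by
\[
(1+\epsilon h_t\one_{t<T})^p\exp\Big(-p\epsilon\int_0^tch\,ds\Big),
\]
whose derivative in $\epsilon$ is uniformly bounded. Differentiating at $\epsilon=0$ and using Fubini's theorem gives $\E\int_0^Th(u-cV)dt=0$. As $n$ is arbitrary, $u=cV$ a.e. Thus $V+\int_0^\cdot cV\,ds$ is a martingale, and (i) follows by integration by parts.

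For another portfolio $\tilde\pi$, put $G=(\tilde R/R)^p$ and $\Pi=VG+\int_0^\cdot uG\,ds$. By It\^o's formula, $\Pi-\int_0^\cdot VG\,\mathfrak h(\tilde\pi)ds$ is a local martingale, where
\begin{align*}
\mathfrak h(x)={}&p\big(\eta(x)-\eta(\pi)\big)+\tfrac12p^2\Sigma(x-\pi)^2+p(x-\pi)(\sigma\chi+\sigma^0\chi^0)\\
&+\lambda(1+\upsilon)\Big[\Big(\frac{1-x}{1-\pi}\Big)^p-1\Big].
\end{align*}
Suppose that the predictable set $\{\mathfrak h(x)>0\}$ has positive measure for some $x\in I$. Take $\tilde\pi=x$ on this set and $\tilde\pi=\pi$ elsewhere. Since $\mathfrak h(\pi)=0$, some member $\tau$ of a localizing sequence satisfies $\E\Pi_\tau>V_0$. But $\E\Pi_\tau$ is the objective obtained by using $\tilde\pi$ until $\tau$ and $\pi$ afterwards, which contradicts optimality. By continuity in $x$, it follows that $\pi$ maximizes $\mathfrak h$ on $I$ a.e. The inequality $\mathfrak h'(\pi)(x-\pi)\le0$ is (ii).
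\end{proof}

Let $(\pi,c)$ be any Nash equilibrium. By \eqref{flow}, Lemma \ref{foc} applies to each agent with $p=p_i$. Define $L^i$ by
\begin{equation}\label{defL}
\cM^i_t=L^i_t\,\cR^i_t\exp\int_0^t(Ac_s)_i\,ds .
\end{equation}
The identities $u^i=c^iV^i$ and $u^i_T=V^i_T$ become
\begin{equation}\label{Lc}
\ln L=-A\ln c\quad\text{a.e.},\qquad L^i_T=\varepsilon_i,
\end{equation}
with componentwise logarithms. We modify $c$ on a null set so that the first relation holds everywhere. Then $c$ is c\`adl\`ag. The deterministic function $L^*$ given by $\ln L^*=-A\ln c^*$ satisfies
\begin{equation}\label{Lstar}
\dot L^{*,i}=-L^{*,i}\big(g_i(\pi^*)+(Ac^*)_i\big),\qquad L^{*,i}_T=\varepsilon_i .
\end{equation}

Put $\hat c=\frac1N\sum_jc^j$, $C_{t,s}=\int_t^s\hat c\,dv$ and $\cR^i_{t,s}=\cR^i_s/\cR^i_t$. Note that $(Ac)_i=\delta_ic^i+k_i\hat c$. We record three estimates, valid for stopping times $\tau\in[t,T]$.

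First, as in \eqref{Rsde}, any product of powers of the $R^j$ is a positive martingale times the exponential of an integral with bounded integrand. Hence, for fixed real $e_1,\dots,e_N$,
\begin{equation}\label{mom}
\E_t\Big[\prod_j(R^j_\tau/R^j_t)^{e_j}\Big]\le K .
\end{equation}
Second, $\cM^i$ is a supermartingale, so
\begin{equation}\label{super}
\E_t\big[\cR^i_{t,\tau}e^{k_iC_{t,\tau}}L^i_\tau\big]\le L^i_t .
\end{equation}
Taking $\tau=T$ and using Jensen's inequality with \eqref{mom}, we obtain $L^i\ge1/K$.

Third, suppose that $c^i$ is bounded by a constant on $[t,\tau)$. On $[t,\tau]$, the local martingale $\cM^i\exp(-\int_0^tc^ids)$ is then dominated by a multiple of $V^i$, which is of class (D). It is therefore a true martingale there, and
\begin{equation}\label{sub}
L^i_t\le K\,\E_t\big[\cR^i_{t,\tau}e^{k_iC_{t,\tau}}L^i_\tau\big].
\end{equation}

\begin{lem}\label{reduce}
Suppose that there is $h>0$ with the following property: whenever $T'\in(0,T]$ and $L_{T'}=L^*_{T'}$ a.s., the process $L$ is bounded on $[(T'-h)^+,T']$. Then $(\pi,c)=(\pi^*,c^*)$.
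\end{lem}

\begin{proof}
By \eqref{defL}, \eqref{Rsde} and martingale representation,
\[
dL^i=-\Big[L^i\big(g_i(\pi)+(Ac)_i\big)+\sum_ls_{il}Z^{il}+\sum_j\lambda_jv_{ij}Y^{ij}\Big]dt+\sum_lZ^{il}dW^l+\sum_jY^{ij}dM^j
\]
for some predictable $Z,Y$. Write $\|(Z,Y)\|^2=|Z|^2+\sum_{i,j}\lambda_j|Y^{ij}|^2$. The coefficients in Lemma \ref{foc}(ii) are
\[
\chi=s_{ii}+Z^{ii}/L^i_-,\qquad\chi^0=s_{i0}+Z^{i0}/L^i_-,\qquad1+\upsilon=(1+v_{ii})(1+Y^{ii}/L^i_-).
\]
That lemma therefore reads $(\Xi^i(\pi)+r_i)(x-\pi^i)\le0$ on $I$, with
\[
r_i=\big(\sigma_iZ^{ii}+\sigma^0_iZ^{i0}-\lambda_i(1-\pi^i)^{p_i-1}Y^{ii}\big)/L^i_- .
\]
Lemma \ref{static} and $L^i\ge1/K$ give $|\pi-\pi^*|\le K\|(Z,Y)\|$.

On $[(T'-h)^+,T']$, the process $L$ stays in a compact subset of $(0,\infty)^N$, where $c$ is a Lipschitz function of $L$. By \eqref{Lstar}, the drift of $D=L-L^*$ is bounded by $K(|D|+\|(Z,Y)\|)$. Apply It\^o's formula to $|D|^2$, use Young's inequality, and localize. Since $D$ is bounded and $D_{T'}=0$, we get
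\begin{equation}\label{energy}
\E|D_t|^2+\frac12\E\int_t^{T'}\|(Z,Y)\|^2ds\le K\int_t^{T'}\E|D_s|^2ds .
\end{equation}
Gronwall's lemma gives $D=0$ and $\|(Z,Y)\|=0$. Hence $(\pi,c)=(\pi^*,c^*)$ on this interval. Start at $T'=T$ and repeat finitely many times.
\end{proof}

The next lemma bounds all the $L^j$ by a single scalar process. We do not know whether the $\cM^j$ are true martingales. Instead, we use \eqref{sub} only while an agent consumes slowly, and we treat the agents in increasing order of $k_j$.

\begin{lem}\label{order}
Suppose that $\E e^{rC_{0,T}}<\infty$ for some $r>\km$, and that $L_{T'}=L^*_{T'}$. Put $\Lambda_t=\E_t[e^{rC_{t,T'}}]$. Then $L^j\le K\Lambda$ on $[0,T']$ for every $j$, with $K$ independent of $T'$.
\end{lem}

\begin{proof}
If $k_j=0$, then $c^j=(L^j)^{-1/\delta_j}\le K$. So \eqref{sub} with $\tau=T'$ gives $L^j\le K\le K\Lambda$. Label the remaining agents, if any, so that $0<k_1\le\dots\le k_n$. For $j\le n$, put
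\[
y^j=\frac{\ln L^j}{k_j},\qquad\kappa_j=\frac{k_j}{\delta_j},\qquad\rho=\frac{\sum_{l\le n}\kappa_l}{N+\sum_{l\le n}\kappa_l}\in(0,1),\qquad\ell=-\frac1N\sum_{l=1}^N\ln c^l .
\]
From \eqref{Lc},
\begin{equation}\label{ell}
\ln c^j=\kappa_j(\ell-y^j),\qquad\ell=\frac{\sum_{l\le N}\delta_l^{-1}\ln L^l}{N+\sum_{l\le n}\kappa_l}\le K+\rho\max_{l\le n}y^l .
\end{equation}
Introduce an extra index $\circ$ with $k_\circ=r$, $\cR^\circ=1$, $L^\circ=\Lambda$ and $y^\circ=r^{-1}\ln\Lambda\ge0$. Estimate \eqref{super} holds for this index too, up to time $T'$. Let
\[
w_j=\max(y^j,\dots,y^n,y^\circ),\qquad w_{n+1}=y^\circ .
\]
We show by induction on $j$ that $w_1\le K+w_j$ on $[0,T']$. The case $j=1$ is trivial.

Assume the bound for some $j\le n$. Fix $t$ and let $\tau=\inf\{s\ge t:c^j_s>1\}\wedge T'$. On $\{\tau<T'\}$, right continuity gives $c^j_\tau\ge1$. By \eqref{ell} and the induction hypothesis,
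\[
y^j_\tau\le\ell_\tau\le K+\rho\max\big(y^j_\tau,w_{j+1}(\tau)\big).
\]
Since $\rho<1$ and $w_{j+1}\ge0$, it follows that $y^j_\tau\le K+\rho\,w_{j+1}(\tau)$. This also holds on $\{\tau=T'\}$. So \eqref{sub} yields
\[
L^j_t\le K\sum_{l\in\{j+1,\dots,n,\circ\}}\E_t\big[\cR^j_{t,\tau}\exp(k_jC_{t,\tau}+\rho k_jy^l_\tau)\big].
\]
For each $l$ in the sum, put $e_1=\rho k_j/k_l\le\rho$ and $e_2=(1-\rho)k_j/r<1-\rho$. The random variable inside the expectation is
\[
\big(\cR^l_{t,\tau}e^{k_lC_{t,\tau}}L^l_\tau\big)^{e_1}\cdot\big(e^{rC_{t,\tau}}\big)^{e_2}\cdot\cR^j_{t,\tau}(\cR^l_{t,\tau})^{-e_1}.
\]
Since $e_1+e_2<1$, H\"older's inequality, \eqref{super} and \eqref{mom} bound its conditional expectation by
\[
K(L^l_t)^{e_1}\Lambda_t^{e_2}=K\exp\big(k_j(\rho y^l_t+(1-\rho)y^\circ_t)\big)\le Ke^{k_jw_{j+1}(t)}.
\]
Thus $y^j_t\le K+w_{j+1}(t)$ a.s.\ for each $t$. By right continuity this holds simultaneously for all $t$, which completes the induction. Finally, $w_1\le K+y^\circ$ gives $L^j\le K\Lambda^{k_j/r}\le K\Lambda$.
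\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We have $\overline{X_T}=\overline{R_T}\,e^{-C_{0,T}}$. By \eqref{mom} and H\"older's inequality, the moment condition is equivalent to
\begin{equation}\label{expmom}
\E e^{r'C_{0,T}}<\infty\quad\text{for some }r'>\km .
\end{equation}
It holds for $(\pi^*,c^*)$. Conversely, let an equilibrium satisfy \eqref{expmom}. Choose $r\in(\km,r')$, and let $T'$ and $\Lambda$ be as in Lemma \ref{order}.

Since $1/K\le L^j\le K\Lambda$, relation \eqref{Lc} gives $\hat c\le K\Lambda^K$. So there is $K_1>0$, independent of $T'$, such that $r\hat c\Lambda\le K_1$ whenever $\Lambda\le2r'/(r'-r)$. For larger $\Lambda$, we have $r\Lambda\le r'(\Lambda-2)$. Put $h=1/K_1$, and on $[(T'-h)^+,T']$ let
\[
D_t=\big(\Lambda_t-1-K_1(T'-t)\big)^+\ge(\Lambda_t-2)^+ .
\]
In both cases $r\hat c\Lambda-K_1\le r'\hat cD$. As $\Lambda_t=1+\E_t\int_t^{T'}r\hat c\Lambda\,ds$, we obtain $D_t\le\E_t\int_t^{T'}r'\hat cD\,ds$. Iteration gives
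\[
D_t\le\E_t\int_t^{T'}\frac{(r'C_{t,s})^n}{n!}\,r'\hat c_sD_s\,ds\qquad\text{for all }n\ge0 .
\]
Take expectations, sum over $n$, and use $D\le\Lambda$:
\[
\sum_{n\ge0}\E D_t\le r'\,\E\int_t^{T'}e^{r'C_{t,s}+rC_{s,T'}}\hat c_s\,ds\le\frac{r'}{r'-r}\,\E e^{r'C_{0,T}}<\infty .
\]
The summand on the left does not depend on $n$, so $D_t=0$. Hence $\Lambda\le2$ on $[(T'-h)^+,T']$, and $L$ is bounded there. Lemma \ref{reduce} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Consider any Nash equilibrium. Put
\[
\omega_i=\frac{\delta_i^{-1}}{\sum_j\delta_j^{-1}},\qquad r^*=\frac{N+\sum_jk_j/\delta_j}{\sum_j\delta_j^{-1}}.
\]
Then $\sum_i\omega_i(Ac)_i=r^*\hat c$. By \eqref{defL} and H\"older's inequality,
\[
\E\Big[e^{r^*C_{0,T}}\prod_i(\varepsilon_i\cR^i_T)^{\omega_i}\Big]=\E\prod_i(\cM^i_T)^{\omega_i}\le\prod_i(\cM^i_0)^{\omega_i}<\infty .
\]
Another application of H\"older's inequality, with \eqref{mom}, gives $\E e^{r'C_{0,T}}<\infty$ for all $r'<r^*$. The condition $\Theta_N<1$ is exactly $\km<r^*$. So \eqref{expmom} holds, and part (b) applies.
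\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}(b)]
Let $L_{T'}=L^*_{T'}$. We first show that $L^2\le K(L^1)^{k_2/k_1}$ on $[0,T']$. If $k_2=0$, then $c^2\le K$, and \eqref{sub} gives $L^2\le K$.

If $k_2>0$, let $\tau=\inf\{s\ge t:c^2_s>1\}\wedge T'$. The relations \eqref{ell} require no moment condition. They give $y^2_\tau\le K+\rho\max(y^1_\tau,y^2_\tau)$ on $\{\tau<T'\}$. Since $y^1\ge-K$, we get $y^2_\tau\le K+y^1_\tau$, and this also holds on $\{\tau=T'\}$. By \eqref{sub}, H\"older's inequality with $k_2/k_1<1$, \eqref{super} and \eqref{mom},
\[
L^2_t\le K\,\E_t\Big[\cR^2_{t,\tau}\big(e^{k_1C_{t,\tau}}L^1_\tau\big)^{k_2/k_1}\Big]\le K(L^1_t)^{k_2/k_1}.
\]

Now invert \eqref{Lc}, noting that $\varkappa=A_{21}/\det A$. On $[0,T']$,
\begin{gather*}
(\det A)\ln c^1=A_{12}\ln L^2-A_{22}\ln L^1\le K-\delta_2\ln L^1\le K,\\
c^2=(L^1)^\varkappa(L^2)^{-A_{11}/\det A}\le KL^1 .
\end{gather*}
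In particular, $\cM^1\le KV^1$ is a true martingale on $[0,T']$. By \eqref{defL} and \eqref{Rsde}, the positive process $P=\cM^1/L^1$ has drift $P(g_1(\pi)+(Ac)_1)\le K\cM^1$. Localization and Fatou's lemma give
\[
\cM^1_t/L^{*,1}_{T'}=\E_tP_{T'}\le P_t+K(T'-t)\cM^1_t .
\]
That is, $1/L^1_t\ge1/L^{*,1}_{T'}-K(T'-t)$. So $L^1$, and hence $L^2$, is bounded on an interval ending at $T'$ whose length does not depend on $T'$. Apply Lemma \ref{reduce}.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{mfe}]
Let $\nu$ be the point mass at $\xi$, and let $(\pi,c)$ be the control of type $\xi$ in an MFE. Apply Lemma \ref{foc} with $p=\gamma$, $H_t=(\Gamma_tm_t)^{-k}$ for $t<T$, and $H_T=\varepsilon m_T^{-k}$. Put $G=V/X^\gamma$.

We first show that $G_t$ is $\mathcal F^0_t$-measurable. On the canonical product space, write $G_t=G_t(\omega^0,\omega)$, where $\omega^0$ and $\omega$ are the paths of $W^0$ and $(W,M)$ on $[0,t]$. Fix another path $\omega'$. Define a control on $(t,T]$ by substituting $\omega'$ for $\omega$ in $(\pi,c)$, keeping $W^0$ and the later increments of $(W,M)$. By Fubini's theorem, it is admissible for almost every $\omega'$. Its conditional continuation objective is $X_t^\gamma G_t(\omega^0,\omega')$, because $H$ depends only on $W^0$ and the later increments are independent of the past. Switching to it on the event $\{G_t(\omega^0,\omega')>G_t(\omega^0,\omega)\}$ cannot improve the finite optimal value. So this event is null for almost every $\omega'$. Interchanging $\omega$ and $\omega'$ gives equality almost everywhere, which proves the claim.

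By Lemma \ref{foc}(i), $c=(H/G)^{1/\delta}$ is $\mathbb F^0$-progressive up to a null set. The semimartingale $G$ is independent of $(W,M)$, so its covariations with $W$ and $M$ vanish. Since $\cM=GR^\gamma\exp(\delta\int_0^\cdot c\,ds)$, we find
\[
\chi=\gamma\sigma\pi,\qquad1+\upsilon=(1-\pi)^\gamma,\qquad\chi^0=\gamma\sigma^0\pi+\chi^G,
\]
where $\chi^G$ is an $\mathbb F^0$-predictable density of $[\ln G,W^0]$. Lemma \ref{foc}(ii) becomes
\[
\big(\Xi_0(\pi,0;\xi)+\sigma^0\chi^G\big)(x-\pi)\le0\quad\text{on }I.
\]
This determines $\pi$ as a continuous function of $\chi^G$, so $\pi$ is $\mathbb F^0$-predictable up to a null set. Consistency now gives $\Gamma=c$ a.e.\ and $m=P\exp(-\int_0^\cdot c\,ds)$, where
\[
\ln P_t=\int_0^t\big(\eta(\pi)+\lambda\ln(1-\pi)\big)ds+\int_0^t\sigma^0\pi\,dW^0 .
\]

Put $L=Gm^k$ and $\cR=R^\gamma P^{-k}$. Then
\[
L=c^{-(\delta+k)}\ \text{a.e.},\qquad L_T=\varepsilon,\qquad\cM=L\cR\exp\Big((\delta+k)\int_0^\cdot c\,ds\Big).
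\]
The process $\cR$ solves an equation of the form \eqref{Rsde}. Its coefficients are smooth functions of $\pi$, and its drift rate at $\pi=\pi^\nu$ is $g^\nu(\pi^\nu)$. As in \eqref{super}, $L\ge1/K$. Hence $c\le K$, and then $L\le K$ as in \eqref{sub}.

Let $Z$ be the coefficient of $dW^0$ in $dL$; the other martingale coefficients vanish. Then $\chi^G=Z/L-k\sigma^0\pi$, so $(\Xi_0(\pi,\sigma^0\pi;\xi)+\sigma^0Z/L)(x-\pi)\le0$ on $I$. The function $x\mapsto\Xi_0(x,\sigma^0x;\xi)$ has slope at most $-\delta\Sigma$. As in \eqref{vi}, $|\pi-\pi^\nu|\le K|Z|$. Thus $D=L-(c^\nu)^{-(\delta+k)}$ is bounded, vanishes at $T$, and has drift bounded by $K(|D|+|Z|)$. Estimate \eqref{energy} gives $D=Z=0$, and so $(\pi,c)=(\pi^\nu(\xi),c^\nu(\xi))$.
\end{proof}

\section{A continuum of Nash equilibria}\label{sec:multi}

Let $B$ be the standard Brownian motion proportional to $W^0-\sum_j(\sigma^0_j/\sigma_j)W^j$. It is independent of the family of processes $\sigma_jW^j+\sigma^0_jW^0$ and $N^j$, which drive the stocks. The agents will keep the portfolios $\pi^*$ and use $B$ to toss a sequence of fair coins. Agents of type $\xi^2$ consume faster and faster until the first failed toss, after which everyone returns to $c^*$.

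\begin{proof}[Proof of Theorem \ref{multi}(a)]
The quantities $g_i(\pi^*)$, $\alpha^*_i$ and $L^{*,i}$ depend only on the type of agent $i$, so we index them by $l\in\{1,2\}$. On vectors that are constant within each type, $A$ acts as
\[
\mathsf A=\begin{pmatrix}\delta_1+f_1k_1&f_2k_1\\ f_1k_2&\delta_2+f_2k_2\end{pmatrix}.
\]
The hypotheses say that $\mathsf A_{12}>\mathsf A_{22}$ and $\varkappa=\mathsf A_{21}/\det\mathsf A>1$. For $L\in(0,\infty)^2$, define $\ln c(L)=-\mathsf A^{-1}\ln L$ and $\mathsf F^l(L)=L^l\big(g_l(\pi^*)+(\mathsf Ac(L))_l\big)$. We construct solutions of
\begin{equation}\label{bsde}
dL=-\mathsf F(L)\,dt+Z\,dB,\qquad L_T=(\varepsilon_1,\varepsilon_2),
\end{equation}
other than $L^*$. Along the ODE $\dot L=-\mathsf F(L)$, the function $w^l=1/c^l(L)$ solves $-\dot w^l=1+\alpha^*_lw^l$. So this ODE can be solved backward for all times within $(0,\infty)^2$.

\emph{Step 1: one stage, constructed backward.} Let $s_-$ and $s_+$ be the minimum and maximum of $L^{*,2}$ on $[0,T]$. Choose $\varrho$ with $2^{\mathsf A_{22}/\mathsf A_{12}-1}<\varrho<1$, and put
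\[
\bar s=\frac{\varrho s_+}{1-\varrho}>s_+,\qquad\mathcal I=[s_-/3,\bar s].
\]
Let $n$ be large, $s\in\mathcal I$ and $t\in[h_n,T]$, with $h_n$ chosen below. On $[t-h_n,t]$, solve the equation in \eqref{bsde} with terminal value
\[
L_t=(n+1,s)\ \text{ if }B_t>B_{t-h_n}\ \text{(success)},\qquad L_t=L^*_t\ \text{ otherwise (failure)}.
\]

To do so, take a compact box in $(0,\infty)^2$ whose interior contains $\{n+1\}\times\mathcal I$ and the range of $L^*$. Extend $\mathsf F$ from this box to a bounded Lipschitz function on $\mathbb R^2$. A BSDE with Lipschitz driver and square-integrable terminal value has a unique square-integrable solution, which depends continuously on the terminal value \cite{PP}. We apply this in the filtration generated by the increments of $B$ after $t-h_n$. The solution differs from the conditional expectation of its terminal value by at most $h_n$ times the bound on the driver. So we can choose $h_n\in(0,n^{-\varkappa}]$, independently of $(t,s)$, such that the solution stays in the box and
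\[
\big|L_{t-h_n}-\tfrac12\big((n+1,s)+L^*_t\big)\big|\le1/n .
\]
The value $L_{t-h_n}$ is deterministic and continuous in $(t,s)$.

From this value, follow the ODE backward until $L^1=n$. In the region $[n/3,n]\times[s_-/3,2\bar s]$, we have $c^1(L)\le K$ and $c^2(L)\asymp n^\varkappa$. Hence, uniformly in that region as $n\to\infty$,
\[
-\frac d{dt}\ln L^l=\mathsf A_{l2}\,c^2(L)\,(1+o(1)),\qquad l=1,2 .
\]
The first coordinate starts at $n/2+O(1)$. It therefore reaches $n$ transversally within time $O(n^{-\varkappa})$. Meanwhile the second coordinate is multiplied by $2^{\mathsf A_{22}/\mathsf A_{12}}+o(1)\in(1,2)$, so the path stays in the region. For large $n$, the resulting second coordinate $s'$ satisfies
\[
s_-/3\le s'\le\varrho(\bar s+s_+)=\bar s .
\]
Let $t'$ be the time reached. We have obtained a continuous map $\mathcal T_n:(t,s)\mapsto(t',s')$ with $s'\in\mathcal I$ and $0<t-t'\le K_2n^{-\varkappa}$.

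\emph{Step 2: concatenation.} Fix $t_\infty\in(0,T]$. Since $\varkappa>1$, we can define
\[
\mathcal Q_n=\Big[t_\infty-K_2\sum_{j\ge n}j^{-\varkappa},\ t_\infty\Big]\times\mathcal I .
\]
Choose $n_0\ge\bar s$ so large that Step 1 applies for $n\ge n_0$ and $\mathcal Q_{n_0}\subset(0,T]\times\mathcal I$. Then $\mathcal T_n$ maps $\mathcal Q_{n+1}$ continuously into $\mathcal Q_n$. An inverse limit of nonempty compact metric spaces is nonempty. So there are points $(t_n,s_n)\in\mathcal Q_n$ with
\[
(t_n,s_n)=\mathcal T_n(t_{n+1},s_{n+1})\qquad\text{for all }n\ge n_0 .
\]
The times $t_n$ increase strictly to $t_\infty$.

On $[0,t_{n_0}]$, let $L$ be the ODE solution ending at $(n_0,s_{n_0})$. Let $E_n$ be the event that stages $n_0,\dots,n-1$ all succeed. On $E_n$, use stage $n$ on $[t_n,t_{n+1}]$; it starts from $(n,s_n)$. After the first failure, put $L=L^*$. Since $\mathbb P(E_n)=2^{n_0-n}$, a failure occurs a.s. Thus $L$ is a positive continuous solution of \eqref{bsde}, adapted to the filtration of $B$. The rates $c=c(L)$ have continuous paths and are admissible.

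\emph{Step 3: the martingale property.} Put
\[
P^l_t=\exp\int_0^t\big(g_l(\pi^*)+(\mathsf Ac)_l\big)ds,\qquad\cN^l=L^lP^l .
\]
By \eqref{bsde}, $\cN^l$ is a positive continuous local martingale. It is bounded on each $[0,t_n]$ and constant after the first failure. Let $\mu_n=\E[\cN^l_{t_n};E_n]$. Then
\[
\mu_n-\mu_{n+1}=\E[\cN^l_{t_{n+1}};E_n\setminus E_{n+1}],\qquad\E\cN^l_T=\cN^l_0-\lim_n\mu_n .
\]
Stage $n$ fails with conditional probability $\frac12$, and then $L^l_{t_{n+1}}\ge\min L^{*,l}$. Moreover, $P^l_{t_{n+1}}\ge P^l_{t_n}/K$, and $L^l_{t_n}\le n$ on $E_n$. Therefore
\[
\mu_n-\mu_{n+1}\ge K^{-1}\E[P^l_{t_n};E_n]\ge\frac{\mu_n}{Kn}.
\]
The harmonic series diverges, so $\mu_n\to0$. Hence $\cN^l$ is a true martingale.

\emph{Step 4: verification.} Let every agent use $\pi^{*,i}$ and the rate $c^l$ of her type. By \eqref{flow} and $\ln L=-\mathsf A\ln c$, a deviation by an agent $i$ of type $l$ has utility flow
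\[
\tilde u_t=\tilde q_t^{\,p_i}(q^i_t)^{1-p_i}\,\cN^l_t\,\tilde\cR^i_te^{-g_i(\pi^*)t}.
\]
The positive process $\tilde\cR^i_te^{-g_i(\pi^*)t}$ has nonpositive drift. By the choice of $B$, its covariation with $\cN^l$ is zero. Their product is therefore a supermartingale. For $\tilde\pi=\pi^{*,i}$, the two factors are independent martingales, so the product has constant expectation and is a martingale. Lemma \ref{verify} shows that $(\pi^*,c)$ is a Nash equilibrium, with $\gamma_iJ_i=L^l_0<\infty$.

Since $(\mathsf Ac)_1\ge k_1\hat c$, independence gives
\[
\E[\overline{X_T}^{\,-k_1}]=\E[\overline{R_T}^{\,-k_1}]\,\E[e^{k_1C_{0,T}}]\le K\,\E\cN^1_T<\infty .
\]
Finally, $t_\infty$ is the smallest deterministic time after which $c=c^*$ a.e. Different values of $t_\infty\in(0,T]$ thus give different equilibria.
\end{proof}

\section{Sharp approximation rates in the $N$-player game}\label{sec:rate}

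Constants are again independent of $N$ and of the types. By Lemma \ref{gap}, it is enough to find the residuals that the mean field strategies leave in the equations of the finite game.

\begin{proof}[Proof of Theorem \ref{rate}]
Put $x_j=\pi^\nu(\xi^j)$, $\alpha_j=\alpha^\nu(\xi^j)$ and $\beta_j=\beta^\nu(\xi^j)$. These are bounded by \eqref{inverse}. Let $(D_1,D_2,D_3)=\frac1N\sum_jF(\xi^j)-\langle F\rangle$ and $\epsilon_N=N^{-1}+\Delta_N$.

Since $\frac1N\sum_j\sigma^0_jx_j=z^\nu+D_1$, the portfolio residual is
\begin{equation}\label{res1}
\mathfrak r_i:=\Xi^i(x)-\Xi_0(x_i,z^\nu;\xi^i)=-k_i\sigma^0_iD_1-e_i,
\end{equation}
where
\[
e_i=\frac{k_i}N\sigma_i^2x_i+\lambda_i(1-x_i)^{-\delta_i}\big((1-x_i)^{-k_i/N}-1\big).
\]
Each of the two terms vanishes or has the sign of $x_i$. Hence
\begin{equation}\label{res2}
k_i\sigma_i^2|x_i|/N\le|e_i|\le K/N .
\end{equation}
Next, expand $g_i$ using $a_{ii}=\gamma_i+O(1/N)$ and
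\[
(1-x_j)^{-k_i/N}-1=-\frac{k_i}N\ln(1-x_j)+O(N^{-2}).
\]
With $g^\nu$ taken for type $\xi^i$, this gives
\[
g_i(x)=g^\nu(x_i)-k_i\Big(\frac1N\sum_j\bar\eta(\xi^j)-\langle\bar\eta\rangle\Big)+O(|D_1|+N^{-1}).
\]
By \eqref{abnu}, the consumption residuals in Lemma \ref{gap} are therefore
\begin{equation}\label{res3}
\mathfrak a_i=-k_iD_2+O(|D_1|+N^{-1}),\qquad\mathfrak b_i=-k_iD_3 .
\end{equation}

All three residuals are $O(\epsilon_N)$. The definition of $\pi^\nu$ gives $(\Xi^i(x)-\mathfrak r_i)(x'-x_i)\le0$ on $I$. So $|x-\pi^*|_\infty\le K\epsilon_N$ by Lemma \ref{static}. Since $\sum_j|a_{ij}|\le2$, each $g_i$ is $K$-Lipschitz for the maximum norm. It follows from \eqref{res3} that
\[
|A(\alpha-\alpha^*)|_\infty+|A(\beta-\beta^*)|_\infty\le K\epsilon_N .
\]
The bound on $A^{-1}$ and the smoothness of $\mathbf c$ prove \eqref{rate1}.

By \eqref{concave}, for every $x'\in I$,
\[
g_i(x',x_{-i})-g_i(x)\le p_i|\mathfrak r_i|\,|x'-x_i|-K^{-1}|x'-x_i|^2\le K\mathfrak r_i^2 .
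\]
Thus $d_i\le K\epsilon_N^2$, and Lemma \ref{gap} proves \eqref{rate2}.

For the lower bound, constants may also depend on $\xi^i$ and $\nu$. Since $x_i$ is interior, $\Xi_0(x_i,z^\nu;\xi^i)=0$, and so $\partial_{x_i}g_i(x)=p_i\mathfrak r_i$. Take $x'=x_i+h\mathfrak r_i$ with a small fixed $h>0$. This point lies in $I$ because $\mathfrak r_i$ is bounded, and \eqref{concave} gives $d_i\ge\mathfrak r_i^2/K$. By Lemma \ref{gap},
\[
|\mathfrak r_i|+|\mathfrak a_i|+|\mathfrak b_i|\le K\sqrt{u_{N,i}} .
\]
Since $k_i>0$ and $x_i\ne0$, equations \eqref{res1}--\eqref{res3} now imply
\[
N^{-1}\le K\big(\sqrt{u_{N,i}}+\Delta_N\big),\qquad\Delta_N\le K\big(\sqrt{u_{N,i}}+N^{-1}\big).
\]
Use the first inequality when $N\Delta_N\le1/(2K)$ and the second when $N\Delta_N\ge2K$. In both cases $u_{N,i}\ge\kappa\epsilon_N^2$ for a sufficiently small $\kappa>0$.
\end{proof}

\end{document}
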